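\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sS}{\mathsf S}
\newcommand{\sA}{\mathsf A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\fs}{f^\star}
\DeclareMathOperator{\osc}{osc}

\title{Minimax analysis of advantage learning\\ with rough value functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

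\begin{document}
\maketitle

\begin{abstract}
Optimal decisions in a Markov decision process depend only on the contrasts $Q^\star(s,a)-Q^\star(s,a')$, which can be much smoother than $Q^\star$. We determine when they can be learned from offline data at the rate that their own smoothness suggests. Let the contrasts be $\beta$-H\"older on $[0,1]^d$, and let the reward and the transition density have smoothness $p\in[0,\beta]$, where $p=0$ means only bounded and measurable. For one trajectory of a known behavior policy, under coverage and mixing conditions, the minimax rate is $n^{-\beta/(2\beta+d)}$ for every $p$. The estimator uses no model of the value function or of a density ratio, and no margin condition. Its leading constant is polynomial in the effective horizon. A second term, of nearly parametric order, is exponential in the horizon, and we prove that this is unavoidable. For independent transitions with the same marginal law, the minimax exponent is instead $\min\{\beta/(2\beta+d),\,p/d\}$. A dependent trajectory is therefore polynomially more informative than an independent sample exactly when $p<d\beta/(2\beta+d)$.
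\end{abstract}

\tableofcontents

\section{Introduction}

Offline reinforcement learning seeks a good policy from data generated by another policy. Most methods first estimate the optimal action-value function $Q^\star$. Yet the decision at a state depends only on the differences between the values of the actions, or equivalently on the advantage $Q^\star-V^\star$ \cite{Baird}. In a medical application, the prognosis of a patient may be an irregular function of the state while the benefit of a treatment varies slowly.

Shi, Luo, Le, Zhu and Song \cite{Shi} turned this observation into a nonparametric problem. If the reward and the transition density are $p$-smooth in a $d$-dimensional state, then $Q^\star$ is $p$-smooth, and the benchmark rate for estimating it is $n^{-p/(2p+d)}$. The contrasts may have smoothness $\beta>p$, and \cite{Shi} shows that they can then be estimated faster. This leaves the optimal rate open. Is the regression rate $n^{-\beta/(2\beta+d)}$ attainable, and how smooth must the rest of the model be for that?

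The difficulty is that the contrasts satisfy no Bellman equation of their own. The effect of an action is an integral of the rough function $V^\star$ against a rough transition kernel. We show that the answer depends on how the data are recorded. For a simple example, suppose that the action affects only the next state and that the reward depends only on the state. On a trajectory, the consequence of an action is seen in the next reward. With separate transitions, it has to be inferred from another transition that starts near the observed next state. The nearest one is at distance about $n^{-1/d}$, which suggests a bias of $n^{-p/d}$. We prove that these two behaviors describe the general discounted problem.

\paragraph{Literature overview}
Nonparametric rates for action-value functions are studied in \cite{Fan,ChenQi}. The work closest to ours is \cite{Shi}, which regresses debiased pseudo-outcomes built from preliminary estimates of $Q^\star$ and of a density ratio. Cao and Zhou \cite{CaoZhou} develop an orthogonal loss for differences of $Q$-functions. Both guarantees depend on convergence rates for nuisance functions, so neither gives the regression rate when those functions cannot be estimated. For a single decision, the contrast is the conditional average treatment effect, and minimax rates are given in \cite{GaoHan,Kennedy}. There, known action probabilities make the smoothness of the baseline irrelevant; see also \cite{RobinsRitov}. Our results show that this remains true in a discounted process for trajectories, and that it fails for independent transitions.

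Our basic moment equation is the one used in g-estimation of optimal treatment regimes \cite{Murphy,Robins}. It expresses the fact that the reward and the advantage differ by a potential-based shaping term \cite{Ng}, and it also underlies direct advantage estimation \cite{Pan}. Over a finite horizon the equations can be solved backwards in time. In the discounted problem there is no last step, and they need not identify the advantage. We supplement them with multi-step importance weights \cite{Precup}. Weights whose length grows like $\log n$ cost a power of $n$, as in partially observed policy evaluation \cite{HuWager}. Ours have a length that does not depend on $n$.

Several other tools have known antecedents. Belomestny, Naumov, Rubtsov and Samsonov \cite{Belomestny} treat shaping terms in the stationary $L_2$ geometry and approximate a smooth transition operator by one of finite rank. We use the same geometry, with a Hilbert--Schmidt bound in place of smoothness. Our selection rule is a tournament in the sense of Birg\'e \cite{Birge}. Xie and Jiang \cite{XieJiang} use a tournament under the same coverage condition, but require a class that contains $Q^\star$. Our estimator for independent transitions combines double Q-learning \cite{Hasselt} with undersmoothing on separate samples \cite{NeweyRobins}. The lower bounds use randomly labelled observations \cite{Dann,Jia} and moment matching \cite{Lepski}. Whether trajectories help in offline learning has been studied for models of the value function in \cite{Jia,Tkachuk}.

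\paragraph{Main contributions.}
Write $H=1/(1-\gamma)$, where $\gamma$ is the discount factor.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For any finite class $\cF$ that approximates the advantage, we give an estimator from one trajectory whose error depends on $\cF$ through its approximation error and $\sqrt{\log|\cF|/n}$. Both have coefficients polynomial in $H$. The main step shows that unweighted moment equations reduce every class to a list whose size is bounded independently of the class.
\item For $\beta$-H\"older contrasts this gives the minimax rate $n^{-\beta/(2\beta+d)}$, without a logarithmic loss and without continuity of the reward, the transition density or the value function.
\item The bound has a remainder of order $\sqrt{\log n/n}$ with a coefficient exponential in $H$. We show that an exponential coefficient is necessary, even when the advantage is one of two known functions.
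\item For independent transitions we prove upper and lower bounds with the common exponent $\min\{\beta/(2\beta+d),p/d\}$. The estimator runs in polynomial time and does not use the behavior policy.
\end{enumerate}

\paragraph{Paper organization.}
Section~\ref{sec:setup} describes the control problem. Section~\ref{sec:method} derives the moment equations and the trajectory estimator. Section~\ref{sec:traj} states its guarantees (Theorems~\ref{thm:general} and~\ref{thm:holder}) and the lower bound in the horizon (Theorem~\ref{thm:horizon}). Section~\ref{sec:iid} treats independent transitions and ends with the comparison of the two minimax risks in Theorem~\ref{thm:final}. The longer proofs are in the appendices.

\paragraph{Notation}
For $\beta>0$, let $\cH^\beta(K)$ be the set of functions on $[0,1]^d$ whose partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $K$, and whose derivatives of that order are $(\beta-\lceil\beta\rceil+1)$-H\"older with constant $K$. Let $\cH^0(K)$ be the set of measurable functions bounded by $K$. The constants $c,C>0$ may change from line to line. We write $\mathrm{TV}$ for total variation distance.

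\section{Discounted control and the advantage function}
\label{sec:setup}

The state space $\sS$ is Polish, the action set $\sA$ is finite, and $\gamma\in(0,1)$. Action $a$ in state $s$ produces a reward in $[-1,1]$ with mean $r(s,a)$ and a next state with law $P(\cdot\mid s,a)$. Put $PV(s,a)=\int V(s')P(ds'\mid s,a)$. The optimal value functions are the unique bounded solutions of
\[
Q^\star=r+\gamma PV^\star,\qquad V^\star(s)=\max_aQ^\star(s,a).
\]
Both are bounded by $H$. Our target is the advantage $\fs=Q^\star-V^\star$. It belongs to
\[
\cU=\Big\{f:\sS\times\sA\to[-2H,0]\text{ measurable}:\ \max_af(s,a)=0\text{ for all }s\Big\}.
\]
Fix an action $a_0$ and define the contrasts $\tau^\star(s,a)=Q^\star(s,a)-Q^\star(s,a_0)$. They carry the same information as $\fs$, since $\fs=\tau^\star-\max_a\tau^\star$ and $\tau^\star(s,a)=\fs(s,a)-\fs(s,a_0)$. The Bellman equation can be written as
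\begin{equation}
\label{eq:shaping}
r(s,a)-\fs(s,a)=V^\star(s)-\gamma PV^\star(s,a).
\end{equation}

\section{Advantage learning from a trajectory}
\label{sec:method}

We observe $X_t=(S_t,A_t,R_t)$ for $0\le t<n$. The initial state is arbitrary, and $A_t\sim b(\cdot\mid S_t)$ for a known positive behavior policy $b$. Put $Z_t=(S_t,A_t)$. Let $\nu$ be the invariant law of $S_t$ and let $\rho(ds,a)=\nu(ds)b(a\mid s)$. The norm and inner product of $L_2(\rho)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The operator
\[
\cC f(s,a)=f(s,a)-\sum_{a'}b(a'\mid s)f(s,a')
\]
is the orthogonal projection onto the complement of the functions of $s$ alone. It is known to the learner.

\subsection{Residual returns and moment equations}

Fix integers $1\le k\le\ell$. For $f\in\cU$ and a policy $\pi$, define
\[
G_t(f)=\sum_{j=0}^{\ell}\gamma^j\big(R_{t+j}-f(Z_{t+j})\big),
\qquad
W_t^\pi=\prod_{j=1}^k\frac{\pi(A_{t+j}\mid S_{t+j})}{b(A_{t+j}\mid S_{t+j})}.
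\]
Let $M(g,\pi,f)=\E[g(Z_0)W_0^\pi G_0(f)]$, where the chain starts from $\nu$. Define the operators
\[
P^\pi e(s,a)=\int\sum_{a'}\pi(a'\mid s')e(s',a')P(ds'\mid s,a),
\qquad
\cK^\pi=\sum_{j=1}^k\gamma^j(P^\pi)^j+\sum_{j=k+1}^{\ell}\gamma^j(P^\pi)^k(P^b)^{j-k}.
\]

\begin{proposition}
\label{prop:moment}
If $g=\cC g$, then for every policy $\pi$ and all $f,f'\in\cU$,
\[
M(g,\pi,f')-M(g,\pi,f)=\langle g,(I+\cK^\pi)(f-f')\rangle,
\qquad
|M(g,\pi,\fs)|\le H\gamma^{\ell}\|g\|.
\]
\end{proposition}

\begin{proof}
Weighting by $W_0^\pi$ gives the law under which $A_1,\dots,A_k$ follow $\pi$ and all other actions follow $b$. This proves the identity. Under that law, \eqref{eq:shaping} telescopes to
\[
\E[G_0(\fs)\mid Z_0]=V^\star(S_0)-\gamma^{\ell+1}\E[V^\star(S_{\ell+1})\mid Z_0].
\]
The first term is orthogonal to $g$, and the second is bounded by $H\gamma^\ell$.
\end{proof}

For $\pi=b$ the weights equal one, but $\cK^b(f-f')$ may cancel $f-f'$. The next lemma supplies a policy for which the first $k$ terms of $\cK^\pi(f-f')$ vanish.

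\begin{lemma}
\label{lem:balance}
For $f,f'\in\cU$ there is a policy $\pi_{f,f'}=\pi_{f',f}$ with $P^{\pi_{f,f'}}(f-f')=0$. If $b\ge1/w$, then
\begin{equation}
\label{eq:norms}
\|f-f'\|\le\sqrt{2w}\,\|\cC(f-f')\|.
\end{equation}
\end{lemma}

\begin{proof}
Put $e=f-f'$. At a state $s$, let $a$ and $a'$ be the first maximizers of $f(s,\cdot)$ and $f'(s,\cdot)$. Then $e(s,a)\ge0\ge e(s,a')$, so some mixture of $a$ and $a'$ gives $e(s,\cdot)$ mean zero. Use equal weights if both values vanish. This defines the policy.

Let $\bar e(s)$ be the mean of $e(s,\cdot)$ under $b$. At one of the actions $a,a'$ we have $|\cC e|\ge|\bar e(s)|$. Hence $\|\bar e\|^2\le w\|\cC e\|^2$, and $\|e\|^2=\|\cC e\|^2+\|\bar e\|^2\le2w\|\cC e\|^2$.
\end{proof}

\subsection{Screening and selection}

Let $N=\lfloor n/4\rfloor\ge\ell+2$, $I_1=\{1,\dots,N\}$ and $I_2=\{2N+1,\dots,3N\}$. Put
\[
\widehat M_i(g,\pi,f)=\frac1N\sum_{t\in I_i}g(Z_t)W_t^\pi G_t(f),
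\qquad
\|g\|_N^2=\frac1N\sum_{t\in I_1}g(Z_t)^2.
\]
Algorithm~\ref{alg:traj} uses unweighted moments to reduce the class to a list. Importance weights are used only to compare members of that list.

\begin{algorithm}[H]
\caption{Advantage estimation from one trajectory}
\label{alg:traj}
\begin{algorithmic}[1]
\Require Trajectory, behavior policy $b$, finite class $\cF\subset\cU$, tolerance $\varepsilon$, integers $k,\ell$.
\State Keep those $f\in\cF$ for which
\[
|\widehat M_1(g,b,f)|\le3H\varepsilon(\|g\|_N+3\varepsilon)\quad\text{for all }g=\cC(f'-f''),\ f',f''\in\cF.
\]
If none is kept, return $0$.
\State Choose a maximal subset $\cL$ of the kept functions with $\|\cC(f-f')\|_N>30H\varepsilon$ for all distinct $f,f'\in\cL$.
\State For $f,f'\in\cL$, with $g=\cC(f-f')$ and $\pi=\pi_{f,f'}$, say that $f'$ \emph{challenges} $f$ if
\[
|\widehat M_2(g,\pi,f')|\le|\widehat M_2(g,\pi,f)|.
\]
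\State \Return a minimizer $\widehat f\in\cL$ of $\operatorname{rad}(f)=\max\{\|\cC(f-f')\|_N: f'\text{ challenges }f\}$.
\end{algorithmic}
\end{algorithm}

\section{Statistical guarantees for trajectory data}
\label{sec:traj}

\subsection{An upper bound for arbitrary classes}

The following three conditions concern coverage and mixing. None involves smoothness.

\begin{assumption}[Action coverage]
\label{as:action}
For some $w\ge2$, $b(a\mid s)\ge1/w$ for all $(s,a)$.
\end{assumption}

\begin{assumption}[Mixing]
\label{as:mix}
Under $b$, from every initial state, the law of $S_{\tmix}$ is within total variation distance $1/4$ of $\nu$. Here $\tmix\ge1$.
\end{assumption}

\begin{assumption}[State coverage]
\label{as:state}
For some $\kappa\ge1$, $P(\cdot\mid s,a)\le\kappa\nu$ for all $(s,a)$.
\end{assumption}

Assumptions~\ref{as:action} and~\ref{as:state} are the coverage conditions of \cite{XieJiang}. The latter holds if the transition density is bounded above and the invariant density is bounded below. From now on,
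\begin{equation}
\label{eq:tuning}
k=\big\lceil H\log\big(H\sqrt{8w\kappa}\big)\big\rceil,\qquad
\ell=k+\lceil H\log n\rceil,\qquad
\zeta_n(\delta)=H^2\sqrt{\frac{k\,w^k\,\tmix\log(n/\delta)}{n}}.
\end{equation}

\begin{theorem}
\label{thm:general}
There is an absolute constant $C$ with the following property. Let Assumptions~\ref{as:action}--\ref{as:state} hold, let $\lfloor n/4\rfloor\ge\ell+2$ and $\delta\in(0,1)$, and suppose that
\begin{equation}
\label{eq:eps}
\varepsilon\ge\max\bigg\{\min_{f\in\cF}\|f-\fs\|,\ \ CH^3\sqrt{\frac{\tmix\log(2\kappa|\cF|/\delta)}{n}}\bigg\}.
\end{equation}
Then, with probability at least $1-\delta$, the output of Algorithm~\ref{alg:traj} satisfies
\[
\|\widehat f-\fs\|\le Cw^{3/2}\kappa^{1/2}H^2\big(\varepsilon+\zeta_n(\delta)\big).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

The factor $w^k$ occurs only in $\zeta_n$, which does not depend on $\cF$. It multiplies neither the complexity of the class nor its approximation error.

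\begin{remark}
The same rate holds for the loss in value of a policy $\widehat\pi$ that is greedy for $\widehat f$. By \eqref{eq:shaping}, this loss is $\sum_t\gamma^t\E^{\widehat\pi}[-\fs(Z_t)]=\sum_t\gamma^t\E^{\widehat\pi}[(\widehat f-\fs)(Z_t)]$. If $S_0\sim\nu$, each $Z_t$ has law at most $w\kappa\rho$. The loss is therefore at most $H\sqrt{w\kappa}\,\|\widehat f-\fs\|$.
\end{remark}

\subsection{H\"older-smooth contrasts}

\begin{assumption}
\label{as:holder}
$\sS=[0,1]^d$, and $\tau^\star(\cdot,a)\in\cH^\beta(K)$ for all $a$, where $\beta,K>0$.
\end{assumption}

\begin{theorem}
\label{thm:holder}
Let Assumptions~\ref{as:action}--\ref{as:state} and~\ref{as:holder} hold, with $\lfloor n/4\rfloor\ge\ell+2$ and $\delta\in(0,1)$. There are $\cF$ and $\varepsilon$, depending only on $n,\delta$ and the model constants, such that with probability at least $1-\delta$,
\[
\|\widehat f-\fs\|\le C_{\beta,d}\,w^{3/2}\kappa^{1/2}H^2
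\bigg[K^{\frac d{2\beta+d}}\Big(\frac{|\sA|H^6\tmix}{n}\Big)^{\frac\beta{2\beta+d}}+\zeta_n(\delta)\bigg].
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:holder}.
\end{proof}

The reward and $V^\star$ may be discontinuous everywhere, and several actions may be optimal on a set of positive measure. We have not optimized the powers of $H$. Algorithm~\ref{alg:traj} searches over a net of the H\"older ball, so the theorem makes no claim of computational efficiency.

\subsection{Minimax lower bound in the horizon}

The order in $n$ of the first term is optimal, because regression is a special case; see Theorem~\ref{thm:final}. The next result concerns the second term.

\begin{theorem}
\label{thm:horizon}
Let $H\ge9$, $w\ge2$, $n\ge1$ and $\beta>0$. There is a family of two-action models, with a common behavior policy and initial law, that has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
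\item Every member satisfies Assumptions~\ref{as:action}--\ref{as:state} and~\ref{as:holder} with $\tmix=11$, $\kappa=2H$ and a constant $K$ that depends only on $\beta$.
\item The advantage of every member is one of two known functions.
\item For every estimator based on a trajectory of length $n$, some member has
\[
\PP\bigg(\|\widehat f-\fs\|\ge\frac1{16}\min\bigg\{1,\sqrt{\frac{w^{\lfloor H/9\rfloor}}{n}}\bigg\}\bigg)\ge\frac14.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:horizon}.
\end{proof}

Thus the exponent $k$ in $\zeta_n$ is optimal up to a logarithmic factor. Under the same coverage conditions, a finite class containing $Q^\star$ allows a sample size polynomial in $H$ \cite{XieJiang}. The exponential term is the cost of modelling only the advantage.

\section{Independent transitions: undersmoothing and a smoothness threshold}
\label{sec:iid}

In this section we observe $n$ independent tuples $(S_i,A_i,R_i,S_i')$ with $(S_i,A_i)\sim\rho$. Each has the law of one step of the stationary trajectory. The smoothness of the whole model now matters, and we measure it as in \cite{Fan,Shi}.

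\begin{assumption}
\label{as:rough}
For some $0\le p\le\beta$ and $L\ge2$, the kernel $P$ has a Lebesgue density $q(s'\mid s,a)$, and
\[
r(\cdot,a)\in\cH^p(L),\qquad q(s'\mid\cdot,a)\in\cH^p(L)\qquad\text{for all }s',a.
\]
The density of $\nu$ is at least $1/L$.
\end{assumption}

No smoothness in $s'$ is assumed. The density of $\nu$ is at most $L$, and Assumption~\ref{as:state} holds with $\kappa=L^2$. Constants in this section may depend on $d,\beta,p,K,L,w,|\sA|,\gamma,\tmix$.

\subsection{Undersmoothed double fitted Q-iteration}

Put $T=\lceil2H\log n\rceil$ and split the sample into $2(T+1)$ batches of size $m=\lfloor n/(2T+2)\rfloor$. We use a coarse and a fine partition of $[0,1]^d$ into cubes, with sides
\[
h_1=\big\lfloor(m/\log n)^{1/(2\beta+d)}\big\rfloor^{-1},
\qquad
h_2=\big\lfloor(m/\log^2n)^{1/d}\big\rfloor^{-1}.
\]
A \emph{fine fit} is the least-squares fit of a polynomial of degree $\lceil\beta\rceil-1$, made separately for each action and each fine cube. Let $\Pi$ be the Lebesgue $L_2$ projection onto piecewise polynomials of the same degree on the coarse partition, applied to each action.

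A fine fit has small bias but is too noisy for comparing actions. Algorithm~\ref{alg:iid} therefore selects the action with a smoothed fit and evaluates it with an independent fine fit.

\begin{algorithm}[H]
\caption{Advantage estimation from independent transitions}
\label{alg:iid}
\begin{algorithmic}[1]
\State Set $\widehat V_0=0$.
\For{$i=0,\dots,T$}
\State On two unused batches, compute fine fits $\widehat Q_i$ and $\widehat Q_i'$ of $R+\gamma\widehat V_i(S')$ on $(S,A)$.
\State Set $\pi_i(s)\in\arg\max_a\Pi\widehat Q_i'(s,a)$ and $\widehat V_{i+1}(s)=\widehat Q_i(s,\pi_i(s))$.
\EndFor
\State \Return $\widehat f=\max\{-2H,\ \Pi\widehat Q_T'-\max_a\Pi\widehat Q_T'\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:iid-upper}
Let Assumptions~\ref{as:action}, \ref{as:holder} and~\ref{as:rough} hold with $p>0$. For all sufficiently large $n$, with probability at least $1-1/n$, the output of Algorithm~\ref{alg:iid} satisfies
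\[
\|\widehat f-\fs\|_\infty\le C\Big(\frac{\log^2n}{n}\Big)^{\frac\beta{2\beta+d}}+C\Big(\frac{\log^3n}{n}\Big)^{\frac pd}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:iid-upper}.
\end{proof}

\begin{remark}
Algorithm~\ref{alg:iid} does not use $b$. It also applies to a trajectory whose behavior policy is unknown. Under Assumption~\ref{as:mix}, skip $\tmix\lceil2\log_2n\rceil$ steps before each retained transition. Each retained state is then within total variation distance $n^{-2}$ of $\nu$, given the earlier retained data. The retained sample is within $1/n$ of an independent one, so the bound holds with one more logarithm in each numerator, with probability $1-O(\log n/n)$.
\end{remark}

\subsection{Minimax lower bound for independent transitions}

Let $\mathfrak M(\beta,p)$ be the set of two-action models, with their behavior policies and initial laws, that satisfy Assumptions~\ref{as:action}, \ref{as:mix}, \ref{as:holder} and~\ref{as:rough} with fixed constants. Define
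\[
\mathcal R_n^{\mathrm{ind}}(\beta,p)=\inf_{\widehat f}\sup_{\mathfrak M(\beta,p)}\big(\E\|\widehat f-\fs\|^2\big)^{1/2},
\]
where $\widehat f$ may use $b$ and $n$ independent transitions. Define $\mathcal R_n^{\mathrm{traj}}(\beta,p)$ in the same way for one trajectory of length $n$.

\begin{theorem}
\label{thm:iid-lower}
If $0<p\le\beta$, then $\mathcal R_n^{\mathrm{ind}}(\beta,p)\ge c\,n^{-p/d}e^{-C\sqrt{\log n}}$ for all sufficiently large $n$. Moreover, $\mathcal R_n^{\mathrm{ind}}(\beta,0)\ge c$ for every $n$. Both bounds hold on models whose contrast is constant in the state.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:iid-lower}.
\end{proof}

\subsection{Final result}

\begin{theorem}
\label{thm:final}
For every $\beta>0$ and $p\in[0,\beta]$, as $n\to\infty$,
\[
\mathcal R_n^{\mathrm{traj}}(\beta,p)\asymp n^{-\frac\beta{2\beta+d}},
\qquad
\mathcal R_n^{\mathrm{ind}}(\beta,p)=n^{-\min\left\{\frac\beta{2\beta+d},\,\frac pd\right\}+o(1)}.
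\]
\end{theorem}

\begin{proof}
Both estimators take values in $\cU$, so their error never exceeds $2H$. The upper bounds follow from Theorem~\ref{thm:holder} with $\delta=1/n$ and from Theorem~\ref{thm:iid-upper}. For independent transitions with $p=0$, the bound $2H$ suffices.

Given Theorem~\ref{thm:iid-lower}, it remains to bound both risks below by $cn^{-\beta/(2\beta+d)}$. Let all states and actions be independent and uniform. Let the rewards take values $\pm1$, with $r(s,0)=0$ and $r(s,1)=\tau(s)$. Then the contrast is $\tau$, and both experiments are the regression problem of \cite{Stone}. Explicitly, let $\tau$ be a sum of disjoint smooth bumps of width $h\asymp n^{-1/(2\beta+d)}$ and heights $\pm ch^\beta$, one in each cube of side $h$. For small $c$ these models belong to $\mathfrak M(\beta,p)$, since $p\le\beta$. Changing one sign gives Kullback--Leibler divergence at most $Cc^2nh^{2\beta+d}\le1/2$. Assouad's lemma \cite[Theorem~2.12]{Tsybakov} gives mean squared error at least $c'h^{2\beta}$ for $\tau$. Finally, $\|e\|^2\ge\frac14\int(e(s,1)-e(s,0))^2ds$ transfers the bound to $\fs$.
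\end{proof}

For trajectories the dependence on $n$ is determined up to a constant. For independent transitions we determine the exponent, and a gap of at most $e^{C\sqrt{\log n}}$ remains between the bounds.

\appendix

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

Constants in this appendix are absolute.

\subsection{Operator bounds}

\begin{lemma}
\label{lem:operators}
Under Assumptions~\ref{as:action} and~\ref{as:state}, the following hold on $L_2(\rho)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\|I+\cK^\pi\|\le H\sqrt{w\kappa}$ for every policy $\pi$.
\item $\|I+\cK^b\|\le H$, $\|\cK^b\|\le H$, and the Hilbert--Schmidt norm of $\cK^b$ is at most $H\sqrt\kappa$.
\item If $f,f'\in\cU$, $g=\cC(f-f')$ and $\pi=\pi_{f,f'}$, then $\langle g,(I+\cK^\pi)(f-f')\rangle\ge\|g\|^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Jensen's inequality and the two assumptions give
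\[
\|P^\pi e\|_\infty\le\sqrt{w\kappa}\,\|e\|,\qquad\|P^be\|_\infty\le\sqrt\kappa\,\|e\|.
\]
Markov operators do not increase the supremum norm. Summing the geometric series proves (a).

The law $\rho$ is invariant for $P^b$, so $\|P^b\|\le1$. The kernel of $P^b$ with respect to $\rho$ is bounded by $\kappa$ and integrates to one in its second argument. Its squared Hilbert--Schmidt norm is therefore at most $\kappa$. The same holds for every power $(P^b)^j$ with $j\ge1$, and (b) follows.

For (c), put $e=f-f'$. Since $P^\pi e=0$, only the terms with $j>k$ remain in $\cK^\pi e$. By \eqref{eq:norms} and $\gamma^k\le\exp(-k/H)$,
\[
\|\cK^\pi e\|_\infty\le H\gamma^k\sqrt\kappa\,\|e\|\le H\gamma^k\sqrt{2w\kappa}\,\|g\|\le\|g\|/2.
\]
It remains to use $\langle g,e\rangle=\|g\|^2$.
\end{proof}

\subsection{Concentration of the empirical moments}

We use Paulin's Bernstein inequality for nonreversible chains, with his lower bound $1/(2t)$ on the pseudo spectral gap \cite{Paulin}. For a stationary Markov chain $(Y_i)$ with mixing time at most $t$, in the sense of Assumption~\ref{as:mix}, and a bounded function $F$, it states that
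\[
\PP\Big(\Big|\sum_{i=1}^N(F(Y_i)-\E F)\Big|\ge y\Big)
\le2\exp\Big(-\frac{y^2}{2t\,[\,8(N+2t)\operatorname{Var}F+20y\|F-\E F\|_\infty]}\Big).
\]
In particular, for $u\ge1$, with probability at least $1-2e^{-u}$,
\begin{equation}
\label{eq:bernstein}
\Big|\frac1N\sum_{i=1}^NF(Y_i)-\E F\Big|\le C\sqrt{\frac{tu\,\E F^2}{N}}+C\frac{tu\|F\|_\infty}{N}.
\end{equation}

\begin{lemma}
\label{lem:conc}
Fix $f,f',f''\in\cU$, a policy $\pi$ and $u\ge1$, and put $g=\cC(f'-f'')$. Let $\omega=1$ if $\pi=b$, and $\omega=(k+1)w^k$ otherwise. Let $x\ge C_0H^3\sqrt{\omega\tmix u/N}$, where $C_0$ is a large absolute constant. Then each of
\[
|\widehat M_i(g,\pi,f)-M(g,\pi,f)|\le x(\|g\|+x),
\qquad
\big|\|g\|_N-\|g\|\big|\le2x
\]
fails with probability at most $4\kappa e^{-u}$. For $i=2$, the first statement also holds conditionally on $X_0,\dots,X_{2N-1}$.
\end{lemma}

\begin{proof}
Suppose first that the chain is stationary. We treat each lag $j$ separately. Let
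\[
F_j=g(Z_0)W_0^\pi\big(R_j-f(Z_j)\big).
\]
Put $k'=0$ if $\pi=b$ and $k'=k$ otherwise. Then $F_j$ is a function of a window of $\max\{j,k'\}+1$ consecutive observations. These windows form a Markov chain with mixing time at most
\[
\tmix+\max\{j,k'\}+1\le2\tmix(j+1)(k'+1).
\]
We have $|g|\le4H$, $|R_j-f|\le3H$, $W_0^\pi\le w^{k'}$ and $\E[W_0^\pi\mid Z_0]=1$. Hence $\E F_j^2\le9H^2w^{k'}\|g\|^2$ and $\|F_j\|_\infty\le12H^2w^{k'}$.

Apply \eqref{eq:bernstein} to $F_j$ with $u+j\le u(j+1)$ in place of $u$. The failure probabilities sum to at most $4e^{-u}$. Since $\sum_j\gamma^j(j+1)\le H^2$ and $\sum_j\gamma^j(j+1)^2\le2H^3$,
\[
|\widehat M_i-M|\le CH^3\|g\|\sqrt{\omega\tmix u/N}+CH^5\omega\tmix u/N\le x(\|g\|+x).
\]
Applying \eqref{eq:bernstein} to $g^2$ gives $|\|g\|_N^2-\|g\|^2|\le x(\|g\|+x)$, which implies the second claim.

In general, the law of $S_1$ is at most $\kappa\nu$ by Assumption~\ref{as:state}. So is the law of $S_{2N+1}$ given $X_0,\dots,X_{2N-1}$. By the Markov property, the failure probabilities increase by a factor of at most $\kappa$.
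\end{proof}

\subsection{The list is short and contains a good candidate}

Apply Lemma~\ref{lem:conc} with $\pi=b$, $x=\varepsilon$ and $u=\log(16\kappa|\cF|^3/\delta)$, as \eqref{eq:eps} permits. With probability at least $1-\delta/2$,
\begin{equation}
\label{eq:E1}
|\widehat M_1(g,b,f)-M(g,b,f)|\le\varepsilon(\|g\|+\varepsilon),
\qquad
\big|\|g\|_N-\|g\|\big|\le2\varepsilon
\end{equation}
for all $f\in\cF$ and all $g=\cC(f'-f'')$ with $f',f''\in\cF$. Note also that $\varepsilon\ge H/\sqrt n\ge H\gamma^\ell$.

\begin{lemma}
\label{lem:list}
On the event \eqref{eq:E1}, $\log|\cL|\le32w\kappa H^2\log n$, and some $f^\circ\in\cL$ satisfies $\|f^\circ-\fs\|\le47\sqrt w\,H\varepsilon$.
\end{lemma}

\begin{proof}
Choose $\bar f\in\cF$ with $\|\bar f-\fs\|\le\varepsilon$. Proposition~\ref{prop:moment} and Lemma~\ref{lem:operators}(b) give $|M(g,b,\bar f)|\le2H\varepsilon\|g\|$. By \eqref{eq:E1},
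\[
|\widehat M_1(g,b,\bar f)|\le3H\varepsilon(\|g\|+\varepsilon)\le3H\varepsilon(\|g\|_N+3\varepsilon),
\]
so $\bar f$ is kept. By maximality, some $f^\circ\in\cL$ has $\|\cC(f^\circ-\bar f)\|_N\le30H\varepsilon$. Then \eqref{eq:E1} and \eqref{eq:norms} give $\|f^\circ-\fs\|\le32\sqrt{2w}\,H\varepsilon+\varepsilon\le47\sqrt w\,H\varepsilon$.

Now take distinct $f,f'\in\cL$, and put $e=f-f'$ and $g=\cC e$. Then $\|g\|\ge28H\varepsilon$. Since $f$ was kept,
\[
|M(g,b,f)|\le3H\varepsilon(\|g\|+5\varepsilon)+\varepsilon(\|g\|+\varepsilon)\le5H\varepsilon\|g\|,
\]
and the same holds for $f'$. Proposition~\ref{prop:moment} gives
\[
\|g\|^2+\langle g,\cK^be\rangle\le10H\varepsilon\|g\|\le\|g\|^2/2.
\]
It follows that $\|\cK^be\|\ge\|g\|/2$.

Let $E$ be the orthogonal projection onto the span of the right singular vectors of $\cK^b$ with singular value above $(32w)^{-1/2}$. By Lemma~\ref{lem:operators}(b), its rank $D$ is at most $32w\kappa H^2$. Using \eqref{eq:norms},
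\[
\|g\|/2\le\|\cK^be\|\le H\|Ee\|+(32w)^{-1/2}\|e\|\le H\|Ee\|+\|g\|/4.
\]
Thus $\|Ef-Ef'\|\ge7\varepsilon$. The points $Ef$, $f\in\cL$, lie in a $D$-dimensional ball of radius $2H$. Comparing volumes gives $|\cL|\le(1+H/\varepsilon)^D\le(1+\sqrt n)^D\le n^D$.
\end{proof}

The projection $E$ is unknown and is used only in the analysis.

\subsection{Selection from the list}

Condition on $X_0,\dots,X_{2N-1}$ and assume \eqref{eq:E1}. This fixes $\cL$, $f^\circ$ and $\|\cdot\|_N$. Put
\[
x=C_0H^3\sqrt{\frac{(k+1)w^k\tmix\log(8\kappa|\cL|^2/\delta)}{N}},
\qquad
y=48w\sqrt\kappa\,H^2\varepsilon.
\]
Lemma~\ref{lem:list} gives $x\le C\sqrt{w\kappa}\,H^2\zeta_n(\delta)$. By Lemma~\ref{lem:conc}, with conditional probability at least $1-\delta/2$, every moment used in step~3 of Algorithm~\ref{alg:traj} is within $x(\|g\|+x)$ of the corresponding value of $M$. We work on this event.

Let $f\in\cL$, $g=\cC(f-f^\circ)$ and $\pi=\pi_{f,f^\circ}$. Proposition~\ref{prop:moment} and parts (a) and (c) of Lemma~\ref{lem:operators} give
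\[
|M(g,\pi,f^\circ)|\le y\|g\|,\qquad|M(g,\pi,f)|\ge\|g\|^2/2-y\|g\|.
\]
If $f$ challenges $f^\circ$, then $\|g\|^2/2\le2y\|g\|+2x(\|g\|+x)$, and so $\|g\|\le4y+5x$. Therefore
\[
\operatorname{rad}(\widehat f)\le\operatorname{rad}(f^\circ)\le4y+5x+2\varepsilon.
\]
One of $\widehat f$ and $f^\circ$ challenges the other, so $\|\cC(\widehat f-f^\circ)\|\le4y+5x+4\varepsilon$. By \eqref{eq:norms},
\[
\|\widehat f-\fs\|\le\sqrt{2w}\,(4y+5x+4\varepsilon)+47\sqrt w\,H\varepsilon
\le Cw^{3/2}\kappa^{1/2}H^2\big(\varepsilon+\zeta_n(\delta)\big).
\]
The two events together have probability at least $1-\delta$. \qed

\section{Proof of Theorem~\ref{thm:holder}}
\label{app:holder}

By \cite{KT}, the ball $\cH^\beta(K)$ has an $\varepsilon/2$-net in the supremum norm whose log-cardinality is at most $C_{\beta,d}(K/\varepsilon)^{d/\beta}$. Let $\tau(\cdot,a)$ range over this net for each $a$, and let $\cF$ consist of the functions
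\[
f(s,a)=\max\Big\{-2H,\ \tau(s,a)-\max_{a'}\tau(s,a')\Big\}.
\]
Then $\cF\subset\cU$, some member is within $\varepsilon$ of $\fs$ everywhere, and $\log|\cF|\le C_{\beta,d}|\sA|(K/\varepsilon)^{d/\beta}$. Condition \eqref{eq:eps} therefore holds for
\[
\varepsilon=C'_{\beta,d}\bigg[K^{\frac d{2\beta+d}}\Big(\frac{|\sA|H^6\tmix}{n}\Big)^{\frac\beta{2\beta+d}}+H^3\sqrt{\frac{\tmix\log(2\kappa/\delta)}{n}}\bigg].
\]
By \eqref{eq:tuning}, $k\ge H$ and $k\ge\frac12\log(2\kappa)$, and hence $w^k\ge cH^2$. The second term in the bracket is thus at most $C\zeta_n(\delta)$. Theorem~\ref{thm:general} gives the claim. \qed

\section{Proof of Theorem~\ref{thm:horizon}}
\label{app:horizon}

We build a finite model in which the size of the advantage is visible only after a long run of one action. We then hide its states in $[0,1]^d$.

\subsection{A finite model}

Put $D=\lfloor H/9\rfloor$ and $z=\gamma^D/(1-\gamma^D)$. Since $\gamma^D\ge1-D/H\ge8/9$, we have $z\ge8$. The states are a neutral state $o$ and $2D$ labels $(j,\sigma)$, with $1\le j\le D$ and $\sigma=\pm1$. Define
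\[
v(j,\sigma)=\gamma^{D-j}(z+\sigma),\qquad
\bar v=\frac1{2D}\sum_{j,\sigma}v(j,\sigma),\qquad
\lambda(j,\sigma)=\frac{v(j,\sigma)-z/2}{\gamma\bar v}.
\]
We have $3z/4\le v\le9z/8$ and $8z/9\le\gamma\bar v\le\bar v\le z$. Hence $1/4\le\lambda\le3/4$. Put $\lambda(o)=1/2$.

Action $0$ moves $(j,\sigma)$ to $(j+1,\sigma)$ if $j<D$, moves $(D,\sigma)$ to $(1,+1)$, and leaves $o$ fixed. From any state $x$, action $1$ draws a uniform label with probability $\lambda(x)$ and moves to $o$ otherwise. The behavior policy takes action $0$ with probability $1/w$ in every state. The process starts at $o$.

Rewards take values $\pm1$ and are independent given the states and actions. For a parameter $\theta\in[0,1/z]$, their means are
\[
r((D,\sigma),0)=\theta\sigma,\qquad r(o,1)=-1/2,
\]
and zero elsewhere. Call a use of action $0$ at a label $(D,\sigma)$ a \emph{payout}.

We claim that $V^\star=\theta v$ on the labels and $V^\star(o)=0$. Action $0$ satisfies the Bellman equation with equality, because $\gamma v(1,+1)=\gamma^D(z+1)=z$. At a label $x$, action $1$ has value $\gamma\lambda(x)\theta\bar v=\theta v(x)-\theta z/2$. At $o$ it has value $(\gamma\theta\bar v-1)/2\le0$. This proves the claim. The contrast of action $1$ against action $0$ is
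\begin{equation}
\label{eq:lock-contrast}
-\theta z/2\quad\text{at every label},\qquad(\gamma\theta\bar v-1)/2\quad\text{at }o.
\end{equation}
In particular, it does not depend on which label is occupied.

\subsection{Embedding in the cube}

Let $B=\{s:s_1\le1/3\}$ and $O=\{s:s_1\ge2/3\}$. Divide $B$ into $J=16n^2$ groups of $2D$ cells, all of equal volume. A \emph{labelling} assigns the $2D$ labels bijectively to the cells of each group. A point of $B$ behaves as its label, and a point of $O$ behaves as $o$. A transition to a label produces a uniform point among the cells with that label. A transition to $o$, or the start of the process, produces a uniform point of $O$.

Use a fixed smooth cutoff in $s_1$ to interpolate between the two values in \eqref{eq:lock-contrast}. This gives a function $\tau_\theta\in\cH^\beta(K)$ with values in $[-1/2,0]$, where $K$ depends only on $\beta$. Outside $B\cup O$, let both actions lead to $o$, with mean rewards $0$ and $\tau_\theta(s)$. For every labelling, $\fs(s,0)=0$ and $\fs(s,1)=\tau_\theta(s)$.

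Under the behavior policy, every state moves to the uniform law on $O$ with probability at least $1/8$. Since $(7/8)^{11}<1/4$, we can take $\tmix=11$. The invariant law is uniform on $O$ and on the cells of each label. It gives mass at least $1/8$ to $O$ and at least $1/(16D)$ to each label. Thus Assumption~\ref{as:state} holds with $16D\le2H$. It also follows that
\begin{equation}
\label{eq:seminorm}
\|e\|^2\ge\frac1{16}\cdot\frac1{|B|}\int_Be(s,1)^2ds
\end{equation}
for every labelling. Our family consists of all labellings and the two parameters $0$ and
\[
\theta_1=\min\Big\{1/z,\ \tfrac12\sqrt{w^D/n}\Big\}.
\]
This proves (a) and (b).

\subsection{Indistinguishability}

Draw the labelling uniformly at random. Each visit to $B$ falls in an independent uniform group. If no group is visited twice, the observed points of $B$ are independent and uniform, and they are independent of the finite process. A repetition has probability at most $n^2/(2J)=1/32$. Up to this error in total variation, the data are therefore a randomized function of the actions, the rewards and the times spent at $o$.

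In the finite model, call a run of labels \emph{hidden} if it starts with a uniform draw and continues by action $0$ up to and including the first payout. Let $Y$ be the record of all states and actions, with the sign erased throughout each hidden run. The law of $Y$ does not depend on $\theta$. The probability of a path does not depend on the erased signs, so given $Y$ they are independent and uniform. Each erased sign affects exactly one reward. Given $Y$, the rewards are therefore independent, and the payouts of hidden runs are fair coins for every $\theta$.

Every other payout ends a run that started at $(1,+1)$ after an earlier payout. It has mean $\theta$ and requires $D$ consecutive uses of action $0$. The expected number of these payouts is at most $nw^{-D}$. The divergence of a $\pm1$ variable with mean $\theta_1$ from a fair coin is at most $\theta_1^2$. Hence the two joint laws of $Y$ and the rewards have divergence at most $nw^{-D}\theta_1^2\le1/4$. By Pinsker's inequality, the two mixtures of observed trajectories satisfy
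\[
\mathrm{TV}\le\sqrt{1/8}+2/32<1/2.
\]

In the seminorm on the right of \eqref{eq:seminorm}, the two advantages are at distance
\[
\theta_1z/8\ge\tfrac18\min\big\{1,\sqrt{w^D/n}\big\}.
\]
Choosing the advantage nearer to $\widehat f$ is a test between the mixtures. Under one of them it errs with probability at least $1/4$, and an error forces $\|\widehat f-\fs\|$ to be at least half this distance. The same then holds for some fixed labelling, which proves (c). \qed

\section{Proof of Theorem~\ref{thm:iid-upper}}
\label{app:iid-upper}

\subsection{Linear functionals of a fine fit}

Write $(\varphi,\xi)=\sum_a\int\varphi(s,a)\xi(s,a)\,ds$ and $|\varphi|_2^2=(\varphi,\varphi)$.

\begin{lemma}
\label{lem:fit}
Let $\widehat Q$ be a fine fit on one batch. Suppose that the responses are bounded by $2H+2$ and have regression function $Q$, with $Q(\cdot,a)\in\cH^p((2H+2)L)$ for all $a$. For large $n$, there is an event of probability at least $1-n^{-2}$, determined by the design points $(S_j,A_j)$, on which
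\[
\widehat Q-Q=\chi+\xi,\qquad\|\chi\|_\infty\le Ch_2^p.
\]
Here $\xi$ is piecewise polynomial on the fine partition. Conditionally on the design, for each fixed $\varphi$ and $u>0$,
\begin{equation}
\label{eq:functional}
\PP\big(|(\varphi,\xi)|>C|\varphi|_2\sqrt{u/m}\big)\le2e^{-u}.
\end{equation}
\end{lemma}

\begin{proof}
On each fine cube, use the monomial basis rescaled to that cube. The design density lies in $[1/(Lw),L]$. For each cube and action, the expected Gram matrix therefore has eigenvalues between $cmh_2^d$ and $Cmh_2^d$. Since $mh_2^d\ge\log^2n$, Bernstein's inequality for the entries shows that the same bounds hold for all empirical Gram matrices, with other constants and with probability at least $1-n^{-2}$. In particular, each cube contains at most $Cmh_2^d$ design points.

On this event $\widehat Q(s,a)=\sum_j\omega_j(s,a)Y_j$, where $Y_j$ are the responses. The weight $\omega_j(s,a)$ vanishes unless $A_j=a$ and $S_j$ lies in the cube of $s$, and it is bounded by $C/(mh_2^d)$. The weights reproduce polynomials of the fitted degree. Taylor's theorem shows that $\chi=\sum_j\omega_jQ(S_j,A_j)-Q$ is bounded by $Ch_2^p$.

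The remainder is $\xi=\sum_j\omega_j(Y_j-Q(S_j,A_j))$. If $S_j$ lies in the cube $B$, the Cauchy--Schwarz inequality gives
\[
(\varphi,\omega_j)^2\le\frac{C}{m^2h_2^d}\int_B\varphi(s,A_j)^2ds.
\]
Hence $\sum_j(\varphi,\omega_j)^2\le C|\varphi|_2^2/m$, and \eqref{eq:functional} follows from Hoeffding's inequality.
\end{proof}

Put
\[
\eta=h_2^p+h_1^\beta+\sqrt{\log n/(mh_1^d)}.
\]
For a fixed deterministic policy $\pi$, the lemma implies that, for large $n$ and with probability at least $1-4n^{-2}$,
\begin{equation}
\label{eq:three}
\|\widehat Q-Q\|_\infty\le1,\qquad
\|\Pi(\widehat Q-Q)\|_\infty\le C_1\eta,\qquad
\|P^\pi(\widehat Q-Q)\|_\infty\le C_1\eta.
\end{equation}
To see this, note first that $\Pi$ is bounded in the supremum norm, so $\chi$ contributes at most $Ch_2^p$ to each term. Apply \eqref{eq:functional}, with $u=C\log n$, to an orthonormal polynomial basis of each cube of side $h$. These basis functions are bounded by $Ch^{-d/2}$. The projection of $\xi$ at that scale is thus bounded by $C\sqrt{\log n/(mh^d)}$. Taking $h=h_2$ gives $\|\xi\|_\infty\le C/\sqrt{\log n}$ and the first bound. Taking $h=h_1$ gives the second.

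For the third bound, apply \eqref{eq:functional} to $\varphi(s',a')=q(s'\mid s,a)\mathbf 1\{a'=\pi(s')\}$, for which $|\varphi|_2\le L$. Let $s$ range over a grid of mesh $n^{-1/\min\{p,1\}}$, which has polynomial size. This gives $|P^\pi\xi|\le C\sqrt{\log n/m}$ on the grid. By the smoothness of $q$ in $s$, moving off the grid adds at most $C\|\xi\|_\infty/n$.

\subsection{Propagation of the error}

Define
\[
Q_i=r+\gamma P\widehat V_i,\qquad U_0=0,\qquad U_{i+1}(s)=Q_i(s,\pi_i(s)),\qquad\Delta_i=\|U_i-V^\star\|_\infty.
\]
By Assumption~\ref{as:rough}, $PV(\cdot,a)\in\cH^p(L\|V\|_\infty)$ for every bounded measurable $V$. We prove by induction that
\begin{equation}
\label{eq:induction}
\Delta_i\le H,\qquad\|\widehat V_i-U_i\|_\infty\le1,\qquad\|P(\widehat V_i-U_i)\|_\infty\le C_1\eta.
\end{equation}
This holds for $i=0$.

Assume \eqref{eq:induction} and condition on the earlier batches. Then $\|\widehat V_i\|_\infty\le2H+1$, so Lemma~\ref{lem:fit} applies to both new fits, with regression function $Q_i$. Apply \eqref{eq:three} to $\widehat Q_i'$. Then condition on $\widehat Q_i'$ and apply it to $\widehat Q_i$ with $\pi=\pi_i$. This gives the last two statements of \eqref{eq:induction} for $i+1$.

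Let $\osc(F)=\sup_s\max_{a,a'}|F(s,a)-F(s,a')|$. This seminorm vanishes on functions of the state alone. Decompose
\[
Q_i(s,a)=Q^\star(s,a_0)+\tau^\star(s,a)+\gamma P(U_i-V^\star)(s,a)+\gamma P(\widehat V_i-U_i)(s,a).
\]
Apply $\Pi-I$ to each term. The first gives a function of the state alone. The second and third give at most $Ch_1^\beta$ and $Ch_1^p\Delta_i$, by polynomial approximation. The fourth gives at most $C\eta$. Together with the second bound in \eqref{eq:three},
\begin{equation}
\label{eq:osc}
\osc(\Pi\widehat Q_i'-Q_i)\le C\eta+Ch_1^p\Delta_i.
\end{equation}
Since $\pi_i$ is greedy for $\Pi\widehat Q_i'$, the right side also bounds $\|\max_aQ_i-U_{i+1}\|_\infty$. Moreover, $\|Q_i-Q^\star\|_\infty\le\gamma\Delta_i+C_1\eta$. For large $n$ we obtain
\[
\Delta_{i+1}\le(\gamma+Ch_1^p)\Delta_i+C\eta\le\Big(1-\frac1{2H}\Big)\Delta_i+C\eta\le H.
\]
This completes the induction. The total failure probability is at most $8(T+1)n^{-2}\le1/n$.

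Iterating the last display gives $\Delta_T\le H/n+2HC\eta$. By \eqref{eq:osc},
\[
\|\widehat f-\fs\|_\infty\le\osc(\Pi\widehat Q_T'-Q^\star)\le\osc(\Pi\widehat Q_T'-Q_T)+2\|Q_T-Q^\star\|_\infty\le C\eta.
\]
Since $m\asymp n/\log n$, this is the stated bound. \qed

\section{Proof of Theorem~\ref{thm:iid-lower}}
\label{app:iid-lower}

\subsection{The models}

Divide $[0,1]^d$ into $J=h^{-d}$ cubes $x_j+h[0,1]^d$, and split each into a left and a right half. Fix a nonzero smooth function $\varphi$ with values in $[0,1]$, supported in the interior of the left half of the unit cube. Each cube has parameters $v_j\in[3/4,5/4]$ and $\sigma_j\in\{\pm1\}$.

The behavior policy is uniform on $\{0,1\}$. After action $a$, the next state has density $q_a$, whatever the current state. We take $q_0=1$, and we let $q_1$ equal $2v_j-1$ on the left half of cube $j$ and $3-2v_j$ on its right half. The invariant density is $(q_0+q_1)/2$, which equals $v_j$ and $2-v_j$ on the two halves. The chain mixes in one step.

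Rewards take values $\pm1$ and are conditionally independent of the next state. For both actions their mean is
\[
r(s)=c_1h^p\sum_j\sigma_j\varphi\big((s-x_j)/h\big).
\]
Then $V^\star-r$ is constant, so the contrast is the constant
\begin{equation}
\label{eq:tau}
\tau=\gamma\int(q_1-q_0)\,r=2\gamma c_1h^p\Big(\int\varphi\Big)\cdot\frac1J\sum_j(v_j-1)\sigma_j.
\end{equation}
For a small constant $c_1$, all these models belong to $\mathfrak M(\beta,p)$.

\subsection{Two priors}

Fix an integer $D\ge1$. For $0\le i\le D$ put $y_i=3/4+i/(2D)$, and let $\Lambda=\sum_i\binom Di/y_i$. Under the prior $\mu_\pm$, the pairs $(v_j,\sigma_j)$ are independent, and
\[
(v_j,\sigma_j)=\big(y_i,\pm(-1)^i\big)\quad\text{with probability}\quad\frac1{\Lambda y_i}\binom Di.
\]
A finite difference of order $D$ annihilates polynomials of lower degree. Hence
\begin{equation}
\label{eq:match}
\E_{\mu_\pm}[\sigma vF(v)]=0\quad\text{for every polynomial $F$ of degree less than $D$}.
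\end{equation}
On the other hand, $\E_{\mu_\pm}\sigma=\pm\alpha$, where
\[
\alpha=\frac1\Lambda\sum_{i=0}^D\frac{(-1)^i}{y_i}\binom Di=\frac{D!\,(2D)^{-D}}{\Lambda\prod_iy_i}\ge\frac34(4e)^{-D}.
\]
Here we used $D!\ge(D/e)^D$, $\Lambda\le\frac43\,2^D$ and $\prod_iy_i\le1$. The last bound holds because the $y_i$ have mean one.

By \eqref{eq:match}, the variables $(v_j-1)\sigma_j$ have mean $\mp\alpha$, and they are bounded by $1/4$. Suppose that $J\ge2\alpha^{-2}$. Chebyshev's inequality and \eqref{eq:tau} then give
\begin{equation}
\label{eq:separated}
\mu_\pm\big(\mp\tau\ge ch^p\alpha\big)\ge7/8.
\end{equation}

\subsection{Comparison of the mixtures}

Up to a constant, the likelihood of one transition is $\nu(S)(1+Rr(S))\,q_A(S')$, where $\nu$ denotes the invariant density. The likelihood of the sample is therefore a product over the cubes. Each of the $2n$ points $S_i,S_i'$ contributes to its cube $j$ a factor that is affine in $v_j$. The sign $\sigma_j$ enters only through starting states in the left half, and each of these also contributes the factor $v_j$. Since $\sigma_j^2=1$, a cube containing $n_j$ points contributes
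\[
F_j^0(v_j)+\sigma_jv_jF_j^1(v_j),
\]
where $F_j^0$ and $F_j^1$ are polynomials and $F_j^1$ has degree less than $n_j$. The law of $v_j$ is the same under both priors. By \eqref{eq:match}, the two mixture densities coincide wherever $\max_jn_j\le D$.

Every cube has mass $1/J$ under $\nu$, $q_0$ and $q_1$. The cubes containing the $2n$ points are thus independent and uniform in every model. The mixtures satisfy
\[
\mathrm{TV}\le\PP\big(\max_jn_j>D\big)\le\binom{2n}{D+1}J^{-D}\le2n\Big(\frac{2n}J\Big)^D.
\]
Let $J$ be the smallest $d$th power of an integer with $J\ge\max\{2n(8n)^{1/D},\,2\alpha^{-2}\}$. Then $\mathrm{TV}\le1/4$.

Given an estimator $\widehat f$, put $\widehat\tau=\int(\widehat f(s,1)-\widehat f(s,0))\,ds$. Since $\nu\ge3/4$, we have $|\widehat\tau-\tau|\le C\|\widehat f-\fs\|$. The sign of $\widehat\tau$ is a test between the priors, so under one of them it errs with probability at least $3/8$. By \eqref{eq:separated}, under that prior
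\[
\PP\big(\|\widehat f-\fs\|\ge cJ^{-p/d}\alpha\big)\ge1/4.
\]
For $p>0$, take $D=\lceil\sqrt{\log n}\,\rceil$. Then $J\le ne^{C\sqrt{\log n}}$ and $\alpha\ge e^{-C\sqrt{\log n}}$ for large $n$, which gives the first bound. For $p=0$, take $D=1$. Then $J^{-p/d}\alpha$ is a positive constant, which gives the second. \qed

\end{document}
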